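\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mem}{\mathcal{M}}
\newcommand{\alloc}{\mathcal{A}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\square$\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}:}

\title{Optimal Memory Allocation (OMA) for Shared Embedding Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommendation models keep one embedding per token and compare tokens by dot products. To save memory, all entries of the embedding table can be made to share $m$ stored numbers. Desai et al.\ (2021) asked which allocation and memory best reproduce a given similarity matrix. They left this problem open and used locality sensitive hashing in its place. We determine its worst-case optimum. For similarities of rank $k$, tables of width $d\ge k$ and large vocabularies, the optimal root mean square error is $m^{-\gamma(d/k)}/\sqrt d$, where $\gamma$ is piecewise linear with $\gamma(r)=2-2^{1-r}$ at the integers. Once $m$ is polylogarithmic in $d$, our bounds match up to constants for bounded $d/k$, and up to $(\log\log m)^{O(1)}$ in general. Thus extra width can double the number of bits of precision that the memory delivers, and can never do more. For an arbitrary spectrum, a covering problem on the real line gives the optimum up to a polynomial in $d$. The same exponent governs cosine similarity as $k$ grows. Evenly spaced memories, such as integer formats, are polynomially worse: their exponent is exactly $2d/(d+k)$.
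\end{abstract}

\section{Introduction}

A recommendation model represents each user, product or category by a row of an embedding table, and models such as DLRM \cite{dlrm} let these rows interact through dot products. With millions of tokens, the table accounts for most of the parameters. A common remedy is to keep only $m$ numbers and let every entry of the table point to one of them \cite{hashnet,scma}. A table in a $b$-bit number format is the case $m=2^b$.

\head{The optimal allocation problem} Desai, Pan, Sun, Chou and Shrivastava \cite{scma} stated the goal of such sharing as an optimization problem: choose the pointers and the stored numbers so that the similarities of the table are as close as possible to the true ones. They treated it as a thought experiment and solved a surrogate, in which two tokens share a fraction of their pointers equal to their similarity. With random signs in memory, their hashing scheme LMA has error of order $1/\sqrt d$, however large $m$ is. This leaves open how much accuracy a budget of $m$ can buy.

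\head{Trading width for memory} Rounding each entry gives an error proportional to $1/m$, and one extra coordinate already does better. Let the true embeddings be scalars $x\in[-1,1]$ and put $\theta=m^{-1/4}$. Round $x$ to a multiple $e_1=x+\xi$ of $1/m$. Then round $\theta x-\xi/\theta$ to a multiple $e_2$ of $\theta/m$. This uses $O(m)$ values. The error $e-(1,\theta)x$ has length $O(m^{-3/4})$, and its component along $(1,\theta)$ is $O(m^{-3/2})$. Hence
\[
\ip{e}{e'}/(1+\theta^2)=xx'+O(m^{-3/2}).
\]

We show that the exponent $3/2$ cannot be improved, and we find the exponent for every rank and width. The lower bounds apply to all allocations and all real memory contents, so no training procedure can beat them. The upper bounds come from an explicit scheme that places one token at a time. The sharp results known to us for quantized dot products either allow a special decoder or give error proportional to $1/m$.

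Section 2 states the problem and Section 3 recalls the rounding tools. Section 4 gives the solution, and Section 5 draws consequences for the design of tables. Section 6 compares with earlier work. Complete proofs are in the appendices.

\section{Optimal Memory Allocation (OMA) for Embeddings}

There are $n$ tokens with true embeddings $x_1,\dots,x_n\in\R^k$ and similarities $\mathbb S^*[u,v]=\ip{x_u}{x_v}$. The table has width $d\ge k$, and we call $\alpha=d/k$ the \emph{width ratio}. We write $|\cdot|$ for the Euclidean norm of a vector, the length of a subset of $\R$, or the size of an index set. Logarithms are natural unless marked, and $a_+=\max(a,0)$. The letters $c,C$ denote positive absolute constants that may change between uses, while $c_d,C_d$ may depend on $d$.

\begin{defn}[Shared Table \cite{scma}]
An allocation is a map $\alloc:[n]\times[d]\to[m]$ and a memory is a vector $\mem\in\R^m$. They define the table $E[v,j]=\mem[\alloc(v,j)]$, with rows $e_v$.
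\end{defn}

Shared tables are exactly the $n\times d$ matrices with at most $m$ distinct entries. We therefore also regard $\mem$ as a set. The problem in \cite[Section 2]{scma} is posed for a general kernel and metric. We take the Euclidean metric suggested there and the dot product kernel. Theorem~\ref{t:cos} treats the cosine kernel.

\begin{defn}[OMA Problem]
Minimize $\zeta(E)=\frac1n\|EE^\top-\mathbb S^*\|_F$ over $\alloc$ and $\mem$. For a spectrum $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_k>0)$, the worst-case optimum is
\[
\OPT(\Lambda)=\sup_{|g_1|,\dots,|g_n|\le1}\ \inf_{\alloc,\mem}\ \zeta(E),\qquad\text{where } x_v=\Lambda^{1/2}g_v .
\]
\end{defn}

In particular, $\OPT(I_k)$ is the worst case over all positive semidefinite matrices of rank at most $k$ with diagonal at most one. If $m\ge nk$, no sharing is needed. Our theorems assume that the vocabulary is large:
\begin{equation}\label{e:n}
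n\ge C(m+dk)\log(md).
\end{equation}

\begin{defn}[Precision Exponent]
For an integer $r\ge0$ and $0\le f\le1$, let $\gamma(r+f)=2-2^{-r}(2-f)$.
\end{defn}

The function $\gamma$ is increasing and concave, tends to $2$, and satisfies $\gamma(0)=0$ and $\gamma(a+1)=1+\gamma(a)/2$.

\section{Rounding Schemes}

We recall three known tools.

\subsection{Randomized Rounding}
A real number can be rounded to one of the two adjacent multiples of $h$, with probabilities that preserve its mean. The error is then centered and has size at most $h$.

\subsection{Rounding with Error Feedback}\label{s:feedback}
Let $W$ be a $d\times k$ matrix with rows $w_j$, which we call the \emph{frame}. If $e=Wg+z$ and $e'=Wg'+z'$, then
\begin{equation}\label{e:expand}
\ip e{e'}-\ip{Wg}{Wg'}=\ip g{W^\top z'}+\ip{g'}{W^\top z}+\ip z{z'} .
\end{equation}
For an error of order $\sigma^2$, it suffices to have $|W^\top z|\le\sigma^2$ and $|z|\le\sigma$. Accordingly, for $\sigma>0$ define
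\[
K=(I+WW^\top/\sigma^2)^{-1},\qquad
\|z\|_W^2=\frac{|z|^2}{\sigma^2}+\frac{|W^\top z|^2}{\sigma^4}=\frac{z^\top K^{-1}z}{\sigma^2}.
\]
Jacobi's formula for the minors of an inverse and the identity $\det(I+AB)=\det(I+BA)$ give
\begin{equation}\label{e:minor}
\det K_{JJ}=\frac{\det\big(\sigma^2I+\sum_{j\notin J}w_jw_j^\top\big)}{\det(\sigma^2I+W^\top W)}\qquad(J\subseteq[d]).
\end{equation}

Let $K=TT^\top$ be the lower triangular Cholesky factorization, and fix step multipliers $\kappa_j>0$. For $j=1,\dots,d$, round $\ip{w_j}g+\sigma\sum_{i<j}T_{ji}\eta_i$ to an adjacent multiple $e_j$ of $\kappa_j\sigma T_{jj}$, and write the rounding error as $\sigma T_{jj}\eta_j$. Then
\begin{equation}\label{e:round}
z=e-Wg=\sigma T\eta,\qquad\|z\|_W=|\eta|,\qquad|\eta_j|\le\kappa_j .
\end{equation}
This is Babai's nearest plane method \cite{babai}, in the form used for weight quantization in \cite{quip}.

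\subsection{Eigensteps}\label{s:eig}
Suppose that a real symmetric matrix $H$ has eigenvalues $a_i$, and that $b_1\ge a_1\ge b_2\ge\dots\ge b_k\ge a_k$. Then there is a real vector $w$ such that $H+ww^\top$ has eigenvalues $b_i$ \cite[Section 4.3]{hj}. Building a frame by repeating this step is the eigenstep method of \cite{eigensteps}.

\section{Cover based Memory Allocation (CMA): Solution to OMA}

To reach error $\eps$, the table must resolve the $i$th eigendirection across a range of scales of logarithmic length
\[
y_i=\tfrac12\big(\log(\lambda_i/\eps)\big)_+ .
\]
The \emph{demand} at scale $s\ge0$ is $D(s)=\#\{i:y_i>s\}$. A coordinate that reaches scale $t$ has range $e^t\sqrt\eps$. It spends $t$ of its $\log m$ units of resolution on keeping its own noise below $\sqrt\eps$, so only $\log m-t$ units remain to meet demand. This suggests the following definition.

\begin{defn}[Scale Cover]
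A scale cover with error $\eps$ and real budget $m\ge1$ consists of sets $U_1,\dots,U_d\subset[0,\infty)$, each a finite union of intervals, such that
\[
|U_j|+\sup U_j\le\log m\quad\text{for all }j,\qquad\sum_j\mathbf 1_{U_j}\ge D\quad\text{almost everywhere}.
\]
Here $\sup\emptyset=0$. Let $\eps^*=\eps^*(\Lambda,d,m)$ be the infimum of the $\eps$ for which a cover exists.
\end{defn}

CMA turns a cover into a table in three steps. It builds a frame $W$ by eigensteps, with one row per set. It fills the memory with a grid for each coordinate, of spacing proportional to $e^{-|U_j|}$. Finally, it rounds $Wg_v$ to these grids with error feedback and records the cells used as $\alloc(v,\cdot)$.

\begin{thm}[CMA solves OMA]\label{t:cover}
For every $\Lambda$, every $d\ge k$, every $m\ge2$ and every $n$ satisfying \eqref{e:n},
\[
c\,d^{-3}\eps^*\le\OPT(\Lambda)\le C\,d^{3}\eps^* .
\]
A deterministic version of CMA achieves the upper bound on every pair of tokens, for all $n$.
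\end{thm}
\head{Proof sketch} Any accurate table is close to $Wg$ in the norm $\|\cdot\|_W$, for some frame $W$. A Gaussian count of the available rows then bounds every principal minor of $K$ from below. These bounds imply the cut conditions of a flow problem, and a maximum flow gives a scale cover. Conversely, the sets of a cover define interlacing spectra, and hence a frame.
\head{Interpretation} The original problem has $nd$ discrete and $m$ real variables. Up to a factor that does not depend on $n$, $m$ or $\Lambda$, its value is that of a problem about $d$ subsets of a line.

For the unit ball we can solve the covering problem and also find the dependence on the dimensions.

\begin{thm}[Optimal error at rank $k$]\label{t:rank}
Let $d\ge k$ and $m\ge C\log^4(2d)$, assume \eqref{e:n}, and put $\bar\alpha=\min\{\alpha,\log_2\log_2m\}$. Then
\[
\frac c{\bar\alpha}\cdot\frac{m^{-\gamma(\alpha)}}{\sqrt d}\ \le\ \OPT(I_k)\ \le\ C\bar\alpha^3\cdot\frac{m^{-\gamma(\alpha)}}{\sqrt d}.
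\]
The lower bound holds for every $m\ge4$, as does the bound $\OPT(I_k)\ge c/(m^2\sqrt d)$.
\end{thm}
\head{Proof sketch} Sort the rows of $W$ by length. The bounds on the minors show that each further block of $k$ coordinates can at most double the accumulated resolution, and this recursion gives $\gamma$. For the upper bound we run CMA on an explicit cover, with a random rotation and randomized rounding.
\head{Interpretation} Each additional $k$ coordinates halve the gap between the exponent and $2$. At width $k\log_2\log_2m$, a memory of size $m$ is about as accurate as entrywise rounding to $m^2$ values. Further width only averages the noise, at rate $1/\sqrt d$. A similarity matrix of larger rank can first be truncated to rank $k$, which adds the truncation error to the upper bound.

\subsection{CMA: Dynamic Solution to OMA}
The frame and the memory depend only on $\Lambda$, $d$ and $m$. A new token is placed from its own vector $g_v$ in $O(d^2)$ arithmetic operations, and no earlier row changes. The lower bounds let the allocation see all tokens in advance. Placing tokens online therefore costs no more than the gaps in the two theorems.

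\section{CMA for Recommendation Systems}

We now consider three choices that arise in the design of a table.

\head{Width required} The cover assigns a price, in coordinates, to each eigenvalue.

\begin{thm}[Width required]\label{t:width}
Let $m>1$, $\eps>\lambda_1/m^2$ and $a_i=\gamma^{-1}\big((\log_m(\lambda_i/\eps))_+\big)$. A scale cover exists if $d\ge\sum_i\lceil a_i\rceil$, and only if $d\ge\sum_ia_i$. Moreover, $\eps^*(I_k,d,m)=m^{-\gamma(\alpha)}$.
\end{thm}
\head{Interpretation} One coordinate serves an eigenvalue up to $m\eps$, two serve one up to $m^{3/2}\eps$, and three serve one up to $m^{7/4}\eps$. No width suffices beyond $m^2\eps$.

\head{Integer formats} A scaled integer format makes the memory an arithmetic progression.

\begin{thm}[Evenly spaced memory]\label{t:even}
Fix $d\ge k$, let $m$ be large and assume \eqref{e:n}. If $\mem$ must be an arithmetic progression, the worst-case optimum for $\Lambda=I_k$ lies between $c_d\,m^{-2\alpha/(\alpha+1)}$ and $C_d\,m^{-2\alpha/(\alpha+1)}$.
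\end{thm}
\head{Interpretation} Whenever $d>k$, a free choice of the memory contents gains a power of $m$ (Table~\ref{tab}).

\begin{table}[h]
\centering
\caption{The exponent of $1/m$ in the optimal error.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
Width ratio $d/k$ & 1 & 3/2 & 2 & 3 & 4 & $\to\infty$\\
\midrule
Evenly spaced memory & 1 & 6/5 & 4/3 & 3/2 & 8/5 & 2\\
Arbitrary memory & 1 & 5/4 & 3/2 & 7/4 & 15/8 & 2\\
\bottomrule
\end{tabular}
\end{table}

\head{Cosine scoring} Let $\OPT_{\cos}$ be the worst-case optimum when both the true embeddings in $\R^k$ and the rows of the table are nonzero and are compared by their cosines.

\begin{thm}[Cosine similarity]\label{t:cos}
Fix $d\ge k\ge2500$. For all large $m$ and all $n\ge m^6$,
\[
c_d\,m^{-\gamma(\alpha)-25/\sqrt k}\le\OPT_{\cos}\le C_d\,m^{-\gamma(\alpha)} .
\]
\end{thm}
\head{Interpretation} Normalization gives every token a free scale factor. The effect of this factor on the exponent vanishes as the rank grows.

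\head{Memory comparison} As in the objective of \cite{scma}, the budget counts only the cells of $\mem$, and the allocation may depend on the true similarities. Storing $\alloc$ directly takes $d\lceil\log_2m\rceil$ bits per token, whereas LMA recomputes its allocation from a data sample. Our upper bounds are therefore most relevant to small codebooks. The lower bounds hold however the allocation is produced or stored.

\section{Related Work}

\head{Shared embedding tables} The hashing trick \cite{hashnet} allocates at random. Compositional embeddings \cite{qr} combine several small tables, and Tsang and Ahle \cite{cce} revise the allocation by clustering during training. The problem solved here is due to Desai et al.\ \cite{scma}.

\head{Quantized dot products} Alon and Klartag \cite{ak} and Ordentlich and Polyanskiy \cite{op,op2} find the optimal error for a given number of bits when the decoder is arbitrary. At $d=k$, Theorem~\ref{t:rank} gives $1/(m\sqrt k)$, which agrees with the rate in \cite{op,op2}. Ang, Kim and Pilanci \cite{akp} optimize entrywise quantizers at high rate. Sao et al.\ \cite{sao} prove a lower bound proportional to $1/m$ for independent dithered rounding after a change of basis. Tepper, Teofili and Veasey \cite{ttv} give an exact distortion law for projecting to fewer dimensions and then quantizing.

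\head{Noise shaping} Pushing rounding error out of the signal subspace is the classical idea behind $\Sigma\Delta$ and beta encoding. Chou and G\"unt\"urk \cite{cg} obtain error exponentially small in the redundancy of a frame, and Huynh and Saab \cite{hs} apply noise shaping to binary embeddings. Both use a special linear map at decoding time to remove the shaped noise.

\head{Comparison with CMA} In OMA the decoder is the plain dot product, and one table supplies both arguments. The shaped noise then survives as the term $\ip z{z'}$ in \eqref{e:expand}. This replaces exponential decay by the exponent $\gamma$ and its ceiling of $2$. To our knowledge, the exponents for $d>k$ and the characterization by covers are new. Besides the tools of Section 3, the proofs borrow a Procrustes inequality from matrix recovery \cite{gjz}, an auxiliary Gaussian variable in the spirit of Ozarow \cite{ozarow}, McNaughton's wrap-around rule \cite{mcn}, and companding \cite{bennett}.

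\section{Conclusion}
We found the worst-case optimum of the memory allocation problem for shared embedding tables, together with a scheme that attains it up to the stated factors. Width substitutes for memory according to the exponent $\gamma$, and it can at most square the effective size of the memory. The results are theoretical, and we have not tested CMA in a trained model. The exact cosine exponent at fixed rank and the optimization of an individual instance remain open.

\appendix

\section{CMA solves OMA}\label{a:cover}

We prove Theorem~\ref{t:cover}. By scaling, assume $\lambda_1=1$. We write $\eps^*(m)$ when the budget varies. A cover must reach $y_1$, and there is no demand at $\eps=1$, so $m^{-2}\le\eps^*(m)\le1$. Shifting all sets left by $\log(m/m_0)$ and discarding their negative parts shows that
\begin{equation}\label{e:shift}
\eps^*(m_0)\le(m/m_0)^2\,\eps^*(m)\qquad(1\le m_0\le m).
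\end{equation}

\subsection{Upper Bound}\label{a:det}

Any cover can be trimmed so that $\sum_j\mathbf 1_{U_j}=D$ almost everywhere. We call such a cover \emph{exact}.

\begin{lem}[From covers to frames]\label{l:frame}
Take an exact cover with error $\eps=\sigma^2$ and budget $m_0$. Put $t_j=\log m_0-|U_j|$, and order the sets so that $t_1\ge\dots\ge t_d$. There is a frame with
\[
W^\top W=(\Lambda-\eps I)_+,\qquad|w_j|\le\sigma e^{t_j},\qquad T_{jj}=e^{-|U_j|}.
\]
\end{lem}
\head{Proof} For $1\le j\le d+1$, let $D_j=\sum_{l\ge j}\mathbf 1_{U_l}$ and $y_i^{j}=|\{s:D_j(s)\ge i\}|$. Since $D_{j+1}\le D_j\le D_{j+1}+1$, we have $y_i^j\ge y_i^{j+1}\ge y_{i+1}^j$. Start from $H_{d+1}=\eps I$. By Section~\ref{s:eig}, we can choose $w_d,\dots,w_1$ so that $H_j=H_{j+1}+w_jw_j^\top$ has eigenvalues $\eps\exp(2y_i^j)$, $i\le k$. The eigenvalues of $H_1$ are $\max(\lambda_i,\eps)$. After a common orthogonal transformation of the rows, $W^\top W=(\Lambda-\eps I)_+$.

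By interlacing, $|w_j|^2=\tr H_j-\tr H_{j+1}$ is at most the largest eigenvalue of $H_j$. This is at most $\eps e^{2t_j}$, because $\sup U_l\le t_l\le t_j$ for $l\ge j$. Finally, $\sum_iy_i^j=\int D_j$, so \eqref{e:minor} gives $T_{jj}^2=\det H_{j+1}/\det H_j=e^{-2|U_j|}$. \done

Round $Wg$ as in Section~\ref{s:feedback}, with all $\kappa_j=d^{-1/2}$. By \eqref{e:round}, $\|z\|_W\le1$. Since $\|W^\top W-\Lambda\|\le\eps$, equation \eqref{e:expand} shows that every similarity has error at most $4\eps$. Also $|e_j|\le|w_j|+\sigma\le2\sigma e^{t_j}$, so coordinate $j$ takes at most $4\sqrt d\,m_0+1\le5\sqrt d\,m_0$ values.

Choose $m_0=m/(5d^{3/2})$. If $m_0\ge1$, take $\eps=2\eps^*(m_0)$, which is at most $50d^3\eps^*(m)$ by \eqref{e:shift}. If $m_0<1$, the zero table has error at most $1\le m^2\eps^*(m)\le25d^3\eps^*(m)$. This proves the upper bound.

\subsection{Reduction to a Gaussian Token}

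Fix $\sigma$ and a radius $R$. For a frame $W$ and sets $M_1,\dots,M_d$ of at most $m$ reals each, let
\[
\good=\{g\in\R^k:\ \|e-Wg\|_W\le R\text{ for some }e\in M_1\times\dots\times M_d\}.
\]
The \emph{success probability} is $p=\Pr(G\in\good)$, where $G\sim N(0,I_k)$. When all $M_j$ equal $M$, we write $p(W,M)$.

The next lemma is a version of an inequality in \cite{gjz}.

\begin{lem}[Accurate tables are nearly linear]\label{l:proc}
Let $F\in\R^{n\times d}$, $X\in\R^{n\times k}$ and $\delta=\|FF^\top-XX^\top\|_F$. There is a $d\times k$ matrix $Q$ with $Q^\top Q=I$ such that $Y=XQ^\top$ and $N=(F-Y)^\top(F-Y)$ satisfy $\|N\|_F\le3\delta$ and $\tr(Y^\top YN)\le2\delta^2$.
\end{lem}
\head{Proof} Take a polar decomposition $F^\top X=QP$ with $P\succeq0$. Then $Y^\top F=QPQ^\top\succeq0$. Put $H=Y^\top Y$ and $A=Y^\top(F-Y)$. Then $A$ is symmetric and $H+A\succeq0$. Expanding the square, with $YY^\top=XX^\top$, gives
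\[
\delta^2=\|N\|_F^2+2\tr(HN)+2\|A\|_F^2+4\tr(AN).
\]
Subtract $\frac32\tr((H+A)N)\ge0$, and use $2\|A\|_F^2+\frac52\tr(AN)\ge-\frac{25}{32}\|N\|_F^2$. This leaves $\delta^2\ge\frac7{32}\|N\|_F^2+\frac12\tr(HN)$. \done

\begin{lem}[A hard vocabulary]\label{l:hard}
There is an absolute constant $c_0>0$ with the following property. Let $\lambda_1=1$, $\sigma,\rho\in(0,1]$, $1\le R\le\sqrt d$ and $n\ge C\rho^{-1}(m+dk)\log(2d/\sigma)$. Put $\omega=\sigma^2/(40\sqrt d)$. There are nonzero tokens $x_v=\Lambda^{1/2}g_v$, $|g_v|\le1$, for which the following holds.

Let $E$ be any real $n\times d$ matrix with
\begin{equation}\label{e:acc}
\zeta(E)\le c_0R^2\sigma^2/(k\sqrt d),
\end{equation}
and let $E'$ be $10\sqrt k\,E$ with its entries rounded to $\omega\mathbb Z$. Then there are a frame with $W^\top W=\Lambda$ and a set $V$ of at least $0.9n$ tokens such that, whenever the entries of at least $\rho n$ rows of $E'$ indexed by $V$ form a set $M$ of size at most $m$, we have $p(W,M)\ge5\rho/9$.
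\end{lem}
In particular, take $\rho=0.9$. A shared table that satisfies \eqref{e:acc} then yields $W$ and $M$ with $p(W,M)\ge1/2$.

\head{Proof} Let $G_1,\dots,G_n$ be independent standard Gaussians in $\R^k$. Let $\hat G_v$ be the projection of $G_v$ on the ball of radius $10\sqrt k$, and put $g_v=\hat G_v/(10\sqrt k)$. Fix an $\omega$-net, in operator norm, of the $d\times k$ matrices with orthonormal columns, with at most $(3/\omega)^{dk}$ elements. Each of the following events has probability at least $3/4$.
\begin{itemize}
\item[(a)] $\hat G_v=G_v$ for at least $0.96n$ tokens. This follows from Markov's inequality, used twice.
\item[(b)] $\Sigma=\frac1n\sum_v\hat G_v\hat G_v^\top\succeq I/2$. Indeed, $\Ex|G|^4\le3k^2$ and rotational symmetry give $\Ex\Sigma\succeq0.97I$, and $\Ex\|\Sigma-\Ex\Sigma\|_F^2\le3k^2/n$.
\item[(c)] For every $Q'$ in the net and every $M\subset\omega\mathbb Z\cap[-12\sqrt d,12\sqrt d]$ of size at most $m$ with $p(Q'\Lambda^{1/2},M)<5\rho/9$, fewer than $\rho n$ of the $G_v$ lie in $\good$. Indeed, there are $\exp(O((m+dk)\log(2d/\sigma)))$ pairs, and each fails with probability at most $e^{-c\rho n}$ by Chernoff's bound.
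\end{itemize}
Fix a sample for which all three hold.

Given $E$, let $f_v$ be the rows of $10\sqrt k\,E$. Apply Lemma~\ref{l:proc} to the matrices with rows $f_v/\sqrt n$ and $\Lambda^{1/2}\hat G_v/\sqrt n$, for which $\delta=100k\,\zeta(E)$. Put $W_0=Q\Lambda^{1/2}$ and $z_v=f_v-W_0\hat G_v$. Then $N=\frac1n\sum_vz_vz_v^\top$ and $Y^\top Y=W_0\Sigma W_0^\top$. We get $\tr N\le3\sqrt d\,\delta$ and, by (b), $\tr(W_0^\top NW_0)\le4\delta^2$. Hence, for small $c_0$,
\[
\frac1n\sum_v\|z_v\|_{W_0}^2\le\frac{3\sqrt d\,\delta}{\sigma^2}+\frac{4\delta^2}{\sigma^4}\le\frac{R^2}{100}.
\]
Let $V$ be the set of tokens with $\hat G_v=G_v$ and $\|z_v\|_{W_0}\le R/2$. It has at least $0.92n$ elements. For $v\in V$ we have $|z_v|\le\sqrt d$ and $|f_v|\le11\sqrt d$.

Let $Q'$ be a net point within $\omega$ of $Q$, and put $W=Q'\Lambda^{1/2}$. For $v\in V$, replacing $W_0$ by $W$ and $f_v$ by the row $e_v'$ of $E'$ moves $z_v$ by at most $11\omega\sqrt d$. Therefore
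\[
\|e_v'-WG_v\|_W\le R/2+(11\sqrt2+1)\,\omega\sqrt d/\sigma^2\le R .
\]
The entries of these rows lie in $[-12\sqrt d,12\sqrt d]$, so (c) gives the claim. \done

\subsection{Counting Rows}

Put $\tau_j=\max(|w_j|,\sigma)$. Write $G=G_0+G_1$, where $G_0$ and $G_1$ are independent centered Gaussians and $G_1$ has covariance $\sigma^2(\sigma^2I+W^\top W)^{-1}\preceq I$. Define
\[
Z_j=\sum_{\mu\in M_j}\exp\Big(-\frac{(\mu-\ip{w_j}{G_0})^2}{2\sigma^2}\Big).
\]

\begin{lem}[Gaussian count]\label{l:count}
We have $\Ex Z_j\le m\sigma/\tau_j$, and for every $J\subseteq[d]$,
\begin{equation}\label{e:cond}
\Pr(G\in\good\mid G_0)\le e^{R^2/2}(\det K_{JJ})^{1/2}\prod_{j\in J}Z_j .
\end{equation}
If $p\ge1/2$, then for every $J\subseteq[d]$,
\begin{equation}\label{e:cut}
(\det K_{JJ})^{-1/2}\le e^{R^2/2}\prod_{j\in J}\frac{2m\sigma}{\tau_j}.
\end{equation}
\end{lem}
\head{Proof} By Woodbury's identity, $WG_1$ has covariance $\sigma^2(I-K)$. So the variance $v_j$ of $\ip{w_j}{G_0}$ is at least $|w_j|^2-\sigma^2$. Each term of $Z_j$ has mean at most $\sigma/\sqrt{\sigma^2+v_j}\le\sigma/\tau_j$.

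Both displays are trivial for empty $J$, so let $J\ne\emptyset$. If $\|z\|_W\le R$, then $z_J^\top(K_{JJ})^{-1}z_J\le z^\top K^{-1}z\le\sigma^2R^2$. Hence
\[
\mathbf 1\{G\in\good\}\le e^{R^2/2}\sum_{e_J\in\prod_{j\in J}M_j}\exp\Big(-\frac{(e_J-W_JG)^\top(K_{JJ})^{-1}(e_J-W_JG)}{2\sigma^2}\Big).
\]
The convolution of $N(0,\sigma^2K_{JJ})$ with the law $N(0,\sigma^2(I-K_{JJ}))$ of $W_JG_1$ is $N(0,\sigma^2I)$. So the mean of a summand over $G_1$ is exactly
\[
(\det K_{JJ})^{1/2}\exp\big(-|e_J-W_JG_0|^2/(2\sigma^2)\big).
\]
The sum now factors over the coordinates, which gives \eqref{e:cond}.

Let $B$ be the right side of \eqref{e:cond}. Then $p\le\Ex\min(1,B)\le\Ex B^{1/|J|}$. By H\"older's inequality, $p^{|J|}\le e^{R^2/2}(\det K_{JJ})^{1/2}\prod_{j\in J}\Ex Z_j$, and \eqref{e:cut} follows. \done

\subsection{Lower Bound}

Take $R=1$ and $\sigma^2=\eps^*(m)/(26d)$. Since $\eps^*(m)\ge m^{-2}$, condition \eqref{e:n} lets us apply Lemma~\ref{l:hard} with $\rho=0.9$. If no shared table satisfies \eqref{e:acc}, then $\OPT(\Lambda)\ge c\,d^{-5/2}\eps^*(m)$ and we are done. Otherwise \eqref{e:cut} holds for some $W$ with $W^\top W=\Lambda$. We will build a cover with error $\sigma^2$ and budget $5m\sqrt d$. By \eqref{e:shift} this gives $\eps^*(m)\le25d\sigma^2$, a contradiction.

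Let $y_i$ and $D$ refer to the error $\sigma^2$. Put $L=\log(5m\sqrt d)$ and $t_j=\frac12\log(1+d|w_j|^2/\sigma^2)$. Since $e^{t_j}\le\sqrt{2d}\,\tau_j/\sigma$ and $2\sqrt{2e}<5$, inequality \eqref{e:cut} gives
\[
-\tfrac12\log\det K_{JJ}\le\sum_{j\in J}(L-t_j).
\]
Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $\sum_{j\notin J}w_jw_j^\top$, so that $\mu_i\le\lambda_i$. Let $t_{(i)}$ be the $i$th largest $t_j$ with $j\notin J$, or $0$ if there is none. Deleting the $i-1$ longest rows from the sum leaves a matrix of norm at least $\mu_i$, and that norm is at most $d$ times the squared length of the longest remaining row. Thus $\frac12\log(1+\mu_i/\sigma^2)\le t_{(i)}$. With $n_J(s)=\#\{j\notin J:t_j>s\}$, formula \eqref{e:minor} yields
\begin{equation}\label{e:hall}
\sum_{j\in J}(L-t_j)\ge\sum_i\tfrac12\log\frac{\sigma^2+\lambda_i}{\sigma^2+\mu_i}\ge\sum_i(y_i-t_{(i)})_+=\int_0^\infty(D-n_J)_+ .
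\end{equation}
In particular, $L\ge t_j$ for all $j$.

Cut $[0,y_1)$ into intervals $P$ at the points $y_i$ and $t_j$, and form a network with the following arcs:
\begin{itemize}
\item from the source to each coordinate $j$, with capacity $L-t_j$;
\item from $j$ to each $P\subseteq[0,t_j)$, with capacity $|P|$;
\item from each $P$ to the sink, with capacity $D(P)|P|$.
\end{itemize}
A cut that puts exactly the coordinates in $J$ on the sink side has capacity at least $\sum_{j\in J}(L-t_j)+\int\min(D,n_J)$. By \eqref{e:hall}, this is at least $\int D$. So a maximum flow saturates every arc into the sink.

View each $P$ as a circle, and lay its incoming flows end to end around it. Each flow is at most $|P|$ and so occupies a subset of $P$. Together they cover $P$ exactly $D(P)$ times. Let $U_j$ be the union of the subsets given to coordinate $j$. Then $\sup U_j\le t_j$ and $|U_j|\le L-t_j$, so these sets form the required cover. \done

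\section{Optimal error at rank $k$}\label{a:rank}

We prove Theorem~\ref{t:rank}. Write $\alpha=r+f$, where $r\ge1$ is an integer and $f=q/k$ with $0\le q<k$. We will use the bound
\begin{equation}\label{e:sat}
m^{-\gamma(a)}\le16\,m^{-2}\qquad\text{for }a\ge\lfloor\log_2\log_2m\rfloor,
\end{equation}
which holds because $2-\gamma(a)\le4/\log_2m$ in this range.

\subsection{An Explicit Cover}\label{a:explicit}
Let $m_0>1$, $L=\log m_0$ and $\eps=m_0^{-\gamma(\alpha)}$. For $1\le i\le r$, put $s_i=L-2^{i-r-2}(2-f)L$. Then $s_1=\gamma(\alpha)L/2$ and $s_r=(2+f)L/4$, and the demand is $k$ on $[0,s_1)$. Split $[0,L/2)$ into $k$ equal pieces, and take the following $d$ sets:
\begin{itemize}
\item for each $i<r$, $k$ copies of $[s_{i+1},s_i)$, which has length $L-s_i$;
\item for each $l\le k$, the union of $[L/2,s_r)$ with $k-q$ cyclically consecutive pieces starting at the $l$th, which has length $fL/4+(1-f)L/2=L-s_r$;
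\item $q$ copies of $[0,L/2)$.
\end{itemize}
This is an exact cover with budget $m_0$. Its sets have at most $r+1$ distinct lengths.

\subsection{Upper Bound}
Let $\alpha_0=\alpha$ if $\alpha\le\log_2\log_2m$, and let $\alpha_0=\lfloor\log_2\log_2m\rfloor$ otherwise. Put $d_0=\alpha_0k$, $\nu=\lfloor d/d_0\rfloor$ and $m_0=m/(20\alpha_0)$. Apply Lemma~\ref{l:frame} to the explicit cover with $d_0$ sets and budget $m_0$. Its error satisfies $\eps\le1/2$ and, by \eqref{e:sat},
\[
\eps=\sigma^2=m_0^{-\gamma(\alpha_0)}\le C\bar\alpha^2m^{-\gamma(\alpha)} .
\]
Put $\theta_j=\sigma e^{t_j}\ge|w_j|$, so that $\sigma T_{jj}=\theta_j/m_0$. Since $|U_j|\le t_j$, we have $\theta_j\ge\sigma\sqrt{m_0}$.

\head{The table} Draw one Haar orthogonal matrix $O$ and redefine $g_v=\sqrt{k/(1-\eps)}\,Ox_v$. Then $\ip{Wg_u}{Wg_v}=k\ip{x_u}{x_v}$. Concentration on the sphere gives
\begin{equation}\label{e:tail}
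\Pr(|\ip b{g_v}|>t|b|)\le2e^{-t^2/4}\qquad\text{for every fixed }b\in\R^k .
\end{equation}
Let $\kappa_{vj}=4^\ell$, where $\ell\ge0$ is the least integer with $|\ip{w_j}{g_v}|\le2^\ell\theta_j$. Then $\kappa_{vj}\le1+4\ip{w_j}{g_v}^2/\theta_j^2$, so $\Ex\kappa_{vj}^4\le C$. Round $Wg_v$ with error feedback and randomized rounding, using these multipliers. Do this $\nu$ times, independently over copies and tokens. Concatenate the copies, divide by $\sqrt{k\nu}$, and pad with zeros to width $d$.

\head{The error} Put $T'=W^\top T/\sigma$. Since $K\preceq I$ and $W^\top KW\preceq\sigma^2I$, both $T$ and $T'$ have operator norm at most one. By \eqref{e:expand}, the error of one copy before the division is
\[
X_{uv}=\eps\big(\ip{g_u}{T'\eta_v}+\ip{g_v}{T'\eta_u}+\eta_u^\top T^\top T\eta_v\big).
\]
Given $O$, the coordinates of $\eta_v$ are martingale differences bounded by $\kappa_{vj}$. Let $T'_j$ be the $j$th column of $T'$. Cauchy--Schwarz and \eqref{e:tail} give, for all $u$ and $v$,
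\[
\Ex\ip{g_u}{T'\eta_v}^2\le\sum_j\Ex\,\kappa_{vj}^2\ip{T'_j}{g_u}^2\le C\|T'\|_F^2\le Cd_0 .
\]
For $u\ne v$, the last term in the bracket has second moment at most $\sum_{i,j}(T^\top T)_{ij}^2\,\Ex\kappa_{ui}^2\kappa_{vj}^2\le Cd_0$. In this case the errors of the copies are independent and centered given $O$. For $u=v$, that second moment is at most $\Ex|\eta_v|^4\le Cd_0^2$. Since $n\ge d$ and $\nu\ge d/(2d_0)$,
\[
\Ex\zeta^2\le\frac{C\eps^2}{k^2}\Big(\frac{d_0}\nu+\frac{d_0^2}n\Big)\le\frac{C\eps^2\bar\alpha^2}d .
\]

\head{The memory} For each distinct $\theta_j$ and each $\ell\ge0$, store the multiples of $4^\ell\theta_j/m_0$ of absolute value at most $2^{\ell+1}\theta_j$, divided by $\sqrt{k\nu}$. At most $4m_02^{-\ell}$ of them are nonzero. The total is at most $8m_0(\alpha_0+1)+1\le m$. A row uses only stored values provided that $|z_j|\le\theta_j$ in every coordinate of every copy.

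Fix a token $v$. By \eqref{e:tail}, all $\kappa_{vj}$ are at most $C\log(md)$, except with probability $(md)^{-10}$. Given such an $O$, Azuma's inequality applied to $z_j=\sigma\sum_iT_{ji}\eta_i$ yields
\[
\Pr(|z_j|>\theta_j)\le2\exp\big(-c\,m_0/\log^2(md)\big)\le(md)^{-11}.
\]
The last step uses $m\ge C\log^4(2d)$. So the row fails with probability at most $2(md)^{-10}$. Replace every failed row by zero. This adds at most $4(md)^{-10}$ to $\Ex\zeta^2$, and some outcome is therefore a shared table with $\zeta\le C\bar\alpha^3m^{-\gamma(\alpha)}/\sqrt d$.

\subsection{Lower Bound}

\begin{lem}[Doubling]\label{l:double}
Let $W^\top W=I_k$, $m_1\ge1$ and $b\ge0$. Suppose that $(\det K_{JJ})^{-1/2}\le e^{bk}\prod_{j\in J}(m_1\sigma/\tau_j)$ for every $J\subseteq[d]$. Then $\sigma^2\ge m_1^{-\gamma(\alpha)}/(2\alpha e^{2b+1})$.
\end{lem}
\head{Proof} Order the rows so that $\tau_1\ge\dots\ge\tau_d$, and put $\tau_j=\sigma$ for $d<j\le d+k$. Let $J=\{1,\dots,i\}$ with $0\le i\le d$. The matrix in the numerator of \eqref{e:minor} is a sum of outer products of vectors of lengths at most $\tau_{i+1},\dots,\tau_{d+k}$. The denominator is at least one. The Cauchy--Binet formula and Hadamard's inequality give
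\[
\det K_{JJ}\le\binom{d+k}k\prod_{j=i+1}^{i+k}\tau_j^2\le(2e\alpha)^k\prod_{j=i+1}^{i+k}\tau_j^2 .
\]
Define
\[
u=\log(m_1\sigma)+b+\tfrac12\log(2e\alpha),\qquad S_i=ku+\sum_{j\le i}\log(m_1\sigma/\tau_j).
\]
The hypothesis now implies $S_{i+k}-S_i\le S_i$ for $0\le i\le d$. Taking $i=d$ gives $S_d\ge k\log m_1$. Taking $i=0,k,\dots,rk$ gives $S_{(r+1)k}\le2^{r+1}ku$. Hence
\[
2^{r+1}ku\ge S_{(r+1)k}=S_d+(1-f)k\log m_1\ge(2-f)k\log m_1 .
\]
This says that $2u\ge(2-\gamma(\alpha))\log m_1$, which is the claim. \done

Take $R=\sqrt k$, and suppose that $W^\top W=I_k$ and $p(W,M)\ge1/2$. By \eqref{e:cut}, Lemma~\ref{l:double} applies with $m_1=2m$ and $b=1/2$. So
\begin{equation}\label{e:one}
\sigma^2\ge m^{-\gamma(\alpha)}/(60\alpha).
\end{equation}
Next, for $w_j\neq0$, the variable $\ip{w_j}G$ is within $|w_j|/(4m)$ of $M$ with probability at most $1/4$. Thus $\Ex[\mathrm{dist}(\ip{w_j}G,M)^2;\,G\in\good]\ge|w_j|^2/(64m^2)$. On $\good$, the squared distances sum to at most $k\sigma^2$, while $\sum_j|w_j|^2=k$. So
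\begin{equation}\label{e:two}
\sigma^2\ge1/(64m^2).
\end{equation}
The choice $\sigma^2=m^{-\gamma(\alpha)}/(2000\bar\alpha)$ violates \eqref{e:one} if $\bar\alpha=\alpha$. Otherwise it violates \eqref{e:two}, by \eqref{e:sat}. The choice $\sigma^2=1/(65m^2)$ always violates \eqref{e:two}. For either choice, no shared table satisfies \eqref{e:acc} on the vocabulary of Lemma~\ref{l:hard}. Therefore $\OPT(I_k)\ge c_0\sigma^2/\sqrt d$, which gives both lower bounds. \done

\section{Width required}

We prove Theorem~\ref{t:width}. Let $L=\log m$ and $\psi(s)=\gamma^{-1}(2s/L)$ for $0\le s<L$. The function $\psi$ is convex and increasing, with $\psi(0)=0$, $\psi(L/2)=1$ and $\psi(y_i)=a_i$. For $t\ge L/2$, the recursion for $\gamma$ gives $\psi(t)=\psi(2t-L)+1$.

Let $U$ be a set of positive length in a cover, and put $t=\sup U$. Since $|U|\le L-t$ and $\psi'$ is nondecreasing,
\[
\int_U\psi'\le\psi(t)-\psi\big((2t-L)_+\big)\le1 .
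\]
Summing over the sets gives $d\ge\int D\psi'=\sum_ia_i$.

Conversely, for each integer $r\ge1$, the interval $[L\gamma(r-1)/2,\,L\gamma(r)/2)$ has length plus supremum equal to $L$. The first $\lceil a_i\rceil$ of these intervals cover $[0,y_i)$. Taking them separately for each $i$ gives a cover.

For $\Lambda=I_k$, the necessary condition reads $\log_m(1/\eps)\le\gamma(\alpha)$. The cover of Appendix~\ref{a:explicit} attains equality. \done

\section{Evenly spaced memory}

We prove Theorem~\ref{t:even}. For the upper bound, let $m_0=m/(5\sqrt d)$ and $y=\frac\alpha{\alpha+1}\log m_0$. Split $[0,y)$ into $d$ equal pieces, and let $U_j$ consist of $k$ cyclically consecutive pieces starting at the $j$th. Then $|U_j|+\sup U_j\le y/\alpha+y=\log m_0$. So these sets form an exact cover with error $\eps=m_0^{-2\alpha/(\alpha+1)}$. They have equal lengths, so all coordinates in Appendix~\ref{a:det} use the same grid. That grid has at most $m$ points, and the error is at most $4\eps$.

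For the lower bound, take $R=1$ and $\sigma=b\,m^{-d/(d+k)}$, where $b>0$ is small depending on $d$. Suppose that a table whose memory is a progression with step $h$ satisfies \eqref{e:acc} on the hard vocabulary. Lemma~\ref{l:hard} gives $p(W,M)\ge1/2$. Here $M$ arises from part of an $m$-term progression with step $h'=10\sqrt k\,h$, by moving each point at most $\sigma$.

Some row has $|w_j|\ge d^{-1/2}$. With probability at least $1/2$, the variable $\ip{w_j}G$ lies in a fixed interval of length $mh'+4\sigma$. So $mh'+4\sigma\ge d^{-1/2}$, and $h'\ge1/(2m\sqrt d)$ for large $m$. Since $m\sigma\to\infty$, it follows that $Z_j\le C(1+\sigma/h')\le C_d\,m\sigma$ for every $j$ and every $G_0$. Also $\det K\le\sigma^{2k}$. Now \eqref{e:cond} with $J=[d]$ gives
\[
\tfrac12\le C_d\,\sigma^k(m\sigma)^d=C_d\,b^{d+k},
\]
which is false for small $b$. So every such table has error at least $c_d\sigma^2$. \done

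\section{Cosine similarity}

We prove Theorem~\ref{t:cos}. For the upper bound, normalize the true embeddings. By Theorems~\ref{t:cover} and~\ref{t:width}, some shared table has error at most $\delta=C_d\,m^{-\gamma(\alpha)}$ on every pair, including the diagonal. Its cosines then have error at most $2\delta/(1-\delta)$.

For the lower bound, use the vocabulary of Lemma~\ref{l:hard} with $\Lambda=I_k$, $R=1$, $\rho=0.45m^{-4}$ and
\[
\sigma^2=m^{-\gamma(\alpha)-25/\sqrt k}\ge m^{-5/2}.
\]
Suppose that a shared table has cosine error at most $c_0\sigma^2/(2k\sqrt d)$. We derive a contradiction.

\head{Fixing the scale} The matrix with rows $|x_v|e_v/|e_v|$ has dot product error at most this cosine error. Write its rows as $b_ve_v/\|e_v\|_\infty$ with $b_v\in[0,1]$, and round each $b_v$ to a multiple of $m^{-3}$. For large $m$, the resulting matrix satisfies \eqref{e:acc}. Each of its rows takes values in one of at most $2m^4$ rescaled copies of $\mem$. One copy serves at least $\rho n$ tokens of $V$. So Lemma~\ref{l:hard} gives a frame and sets $M_j$ with $p\ge m^{-5}$.

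\head{Removing exceptional directions} Put $\Gamma=2d\,m^{1/\sqrt k}$, and let $B_j$ be the event $Z_j>\Gamma m\sigma/\tau_j$. By Lemma~\ref{l:count}, $\Pr(B_j)\le1/\Gamma$, and $B_j$ is empty if $w_j=0$. Suppose that $\Pr(G\in\good,\,B_j)\ge p/(2d)$ for some $j$.

The event $B_j$ depends only on $\ip{w_j}{G_0}$. Since $W^\top W=I$, the covariances of $G_0$ and $G_1$ are multiples of the identity. So the component of $G$ orthogonal to $w_j$ is independent of the pair $(\ip{w_j}{G_0},\ip{w_j}G)$. Hence some hyperplane $\ip{w_j}g=\text{const}$ meets $\good$ in a set whose Gaussian measure within the hyperplane is at least $p\Gamma/(2d)=p\,m^{1/\sqrt k}$.

Restrict $W$ to $w_j^\perp$, and absorb the constant part of $Wg$ by translating the sets $M_1,\dots,M_d$. The new frame has orthonormal columns, and the norm $\|\cdot\|_W$ does not increase. We have lowered the dimension by one and multiplied $p$ by at least $m^{1/\sqrt k}$. Repeat this step, with the same $\Gamma$, as long as possible. Since $p\le1$, it occurs at most $5\sqrt k$ times.

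\head{Doubling} We end in a dimension $k'\ge k-5\sqrt k\ge k/2$, with
\[
\Pr(G\in\good\text{ and no }B_j\text{ occurs})\ge m^{-5}/2 .
\]
The events $B_j$ are determined by $G_0$. So \eqref{e:cond} gives the hypothesis of Lemma~\ref{l:double} in dimension $k'$, with $m_1=\Gamma m$ and $e^{bk'}=4m^5$. By concavity, $\gamma(d/k')\le(k/k')\gamma(\alpha)\le\gamma(\alpha)+20/\sqrt k$. Therefore
\[
\sigma^2\ge c_d\,m^{-\gamma(d/k')-2/\sqrt k-10/k'}\ge c_d\,m^{-\gamma(\alpha)-23/\sqrt k}.
\]
For large $m$, this contradicts the choice of $\sigma$. \done

\end{document}
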